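\documentclass[12pt,runningheads]{llncs}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\rmO}{\mathrm{O}}
\newcommand{\Bz}{\mathrm{Bz}}
\newcommand{\SSS}{\mathrm{SS}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}
\title{Computing Power Indices in Weighted Majority Games
with One-Variable Power Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing Power Indices with One-Variable Power Series}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of two bounds of Kakimura and Terai for weighted majority
games with $n$ players, non-negative integer weights, and integer quota $q$.
With exact arithmetic at unit cost, as in their work, all Banzhaf indices can be
computed in $\rmO(n+q\log q)$ time, and all Shapley--Shubik indices in
$\rmO(n+\min\{n,q\}\,q\log q)$ time.
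Both bounds come from one routine, which evaluates the swing polynomials of all
players at a given point.
One call gives the Banzhaf index, and calls at roots of unity give the
Shapley--Shubik index.
No two-variable power series are needed, and the only result used without proof
is the fast Fourier transform.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the exact computation of voting power.
In a weighted majority game, each of $n$ players holds an integer number of
votes, and a proposal passes when it receives at least $q$ votes.
The two classical measures of a player's influence are the
\textit{Shapley--Shubik index}~\cite{ShapleyShubik} and the
\textit{Banzhaf index}~\cite{Banzhaf}.

Both indices are hard to compute in general~\cite{DengPapadimitriou,PrasadKelly},
which motivates algorithms that are polynomial in $n$ and $q$.
Kakimura and Terai~\cite{KT} showed that the Banzhaf indices of all players can
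be found in $\rmO(n+q\log q)$ time, and the Shapley--Shubik indices in
$\rmO(n+\tilde n q\log q)$ time, where $\tilde n=\min\{n,q\}$.
Time here counts exact arithmetic operations, with the roots of unity for the
fast Fourier transform~(FFT) available.

Their first bound relies on the subset sum algorithm of Jin and Wu~\cite{JinWu},
and through it on fast exponentials of power series~\cite{Brent}.
Their second bound rebuilds this machinery with an extra variable $y$ that
records the size of a coalition.
This takes a two-variable multiplication algorithm, algorithms for inverses,
logarithms and exponentials of series over the ring
$\mathbb{R}[[y]]/(y^{\tilde n})$, a two-variable Jin--Wu theorem, and a second
analysis of coefficient extraction.

Our contribution is a simpler proof of both bounds, in the same model and for the
same games (Theorems~\ref{thm:Bz} and~\ref{thm:SS}).
The main point is to let $y$ be a \emph{number}.
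Both indices of a player are read off from one polynomial in $y$ of degree less
than $\tilde n$, and evaluating these polynomials at an arbitrary point is no
harder than computing the Banzhaf index.
The Shapley--Shubik bound then follows by interpolation, and all the two-variable
steps listed above disappear.

The one-variable part also becomes short enough to prove in full.
The generating function we need has an explicit logarithmic derivative, from
which a single doubling formula recovers it.
This formula takes the place of the three algorithms for inverses, logarithms and
exponentials, so we invoke neither~\cite{JinWu} nor~\cite{Brent}.

\subsection{Related work}\label{sec:related}

Generating functions for the Shapley--Shubik index go back to Cantor
(see~\cite{MannShapley}), and for the Banzhaf index to Brams and
Affuso~\cite{BramsAffuso}.
Dynamic programming gives all Banzhaf indices in $\rmO(nq)$ time and all
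Shapley--Shubik indices in $\rmO(n^2q)$ time~\cite{Kurz,Uno}.

The closest work is~\cite{KT}, which contains the only earlier proof of the two
bounds that we know.
The routine in Section~\ref{sec:Bz} is a streamlined form of their Banzhaf
algorithm with a scalar parameter added.
From them we take the idea of dividing one player's factor out of a common
series, at a total cost given by a harmonic sum.
Jin and Wu~\cite{JinWu} used the same sum to expand the logarithm of a product.

The doubling formula of Lemma~\ref{lem:recover} is a known Newton step.
It is the scalar case of an iteration of Bostan et al.~\cite{BostanEtAl}, who
attribute that case to Hanrot and Zimmermann~\cite{HanrotZimmermann}.
The iteration in~\cite{BostanEtAl} maintains the reciprocal of the series by a
different Newton step, whereas we apply the same formula twice.

Obtaining the Shapley value from a one-parameter family of Banzhaf-type values is
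an idea of Owen~\cite{Owen}.
Interpolation in such a parameter is a standard tool in reductions between
Shapley values and counting problems~\cite{BienvenuEtAl,KarmakarEtAl}.
Interpolation and quadrature have also been used to compute Shapley values for
tensor networks~\cite{HeidariRabusseau}, product games~\cite{MohammadiEtAl}, and
decision trees~\cite{WettensteinEtAl}.
What we add is the observation that this device reduces the second bound
of~\cite{KT} to the algorithm for the first, with no loss in the asymptotic
running time.

\section{Preliminaries}\label{sec:pre}

Throughout, an exact arithmetic operation on real numbers, and hence on complex
numbers, takes unit time.
The roots of unity used by the FFT, whose orders are powers of two, are
available.
This is the setting of~\cite{KT}; we return to the size of the numbers in
Section~\ref{sec:conclusion}.
In running times, $\log t$ is read as $1$ when $t<2$.

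\subsection{Power Index}\label{sec:index}

A game consists of a set $N=\{1,\dots,n\}$ of players, non-negative integer
weights $w_1,\dots,w_n$, and a non-negative integer quota $q$.
A coalition $S\subseteq N$ \textit{wins} if its weight $w(S)=\sum_{p\in S}w_p$ is
at least $q$.
A \textit{swing} for player $p$ is a coalition $S\subseteq N\setminus\{p\}$ such
that $S\cup\{p\}$ wins and $S$ does not, that is,
\[
  q-w_p\le w(S)\le q-1 .
\]
The \textit{Banzhaf index} $\Bz_p$, normalized as in~\cite{KT}, is the number of
swings for $p$ divided by $2^n$.
The \textit{Shapley--Shubik index} $\SSS_p$ is the probability that the
predecessors of $p$ in a uniformly random ordering of $N$ form a swing for $p$.

We may assume that $1\le w_p\le q$ for all $p$.
Indeed, lowering a weight above $q$ to $q$ preserves the winning coalitions.
A player of weight $0$ has no swings and can be deleted: this halves both $2^n$
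and the number of swings of every other player, and the induced ordering of the
other players is still uniform.

Let $W\subseteq\{1,\dots,q\}$ be the set of weights that occur, and let $n_w$ be
the number of players of weight $w$.
We tabulate these numbers once, in $\rmO(n+q)$ time.
For $w\in W$, choose a player $p$ of weight $w$ and define the
\textit{swing polynomial}
\[
  P_w(y)=\sum_{S\text{ a swing for }p} y^{|S|}.
\]
By symmetry, it does not depend on the choice of $p$.
A swing satisfies $|S|<n$ and $|S|\le w(S)<q$, so $\deg P_w<\tilde n$.
A given $k$-element subset of $N\setminus\{p\}$ is the set of predecessors of $p$
in exactly $k!\,(n-1-k)!$ orderings.
Writing $[y^k]$ for the coefficient of $y^k$, we therefore have
\begin{equation}\label{eq:indices}
  \Bz_p=\frac{P_{w_p}(1)}{2^n},
  \qquad
  \SSS_p=\sum_{k=0}^{\tilde n-1}\beta_k\,[y^k]P_{w_p},
  \quad\text{where }\beta_k=\frac{k!\,(n-1-k)!}{n!}.
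\end{equation}

\subsection{Formal Power Series}\label{sec:fps}

All our series lie in $\CC[[x]]$.
For a series $f$, we write $f\bmod x^t$ for the sum of its terms of degree less
than $t$, $f'$ for its derivative, and $\int f$ for its antiderivative with
constant term $0$.
We use the FFT in the following form; see, e.g.,~\cite[Chapter~30]{CLRS}.

\begin{lemma}[FFT]\label{lem:fft}
Let $m$ be a power of two and let $\omega$ be a primitive $m$-th root of unity.
For a polynomial of degree less than $m$, its coefficients and its values at
$1,\omega,\dots,\omega^{m-1}$ can be computed from each other in
$\rmO(m\log m)$ time.
Consequently, two polynomials of degree less than $t$ can be multiplied in
$\rmO(t\log t)$ time.
\end{lemma}

The next lemma recovers a series from its logarithmic derivative.

\begin{lemma}[cf.~\cite{BostanEtAl,HanrotZimmermann}]\label{lem:recover}
Let $g\in\CC[[x]]$ have constant term $1$, and let $a=g'/g$.
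Given $a\bmod x^t$, we can compute $g\bmod x^t$ in $\rmO(t\log t)$ time.
\end{lemma}

\begin{proof}
Put $h=1/g$, so that $h'/h=-a$.
Suppose that we know $u=g\bmod x^k$ and $v=h\bmod x^k$; initially $k=1$ and
$u=v=1$.
The series $hu$ has constant term $1$ and derivative $h\,(u'-au)$.
Hence $hu=1+\int h\,(u'-au)$, and multiplying by $g$ gives
\[
  g=u-g\int h\,(u'-au).
\]
The factor $u'-au=(u-g)'-a(u-g)$ is divisible by $x^{k-1}$, and integration
raises degrees by one.
So the right-hand side modulo $x^{2k}$ is unchanged if we replace $g$ and $h$ in
it by $u$ and $v$, which differ from them by multiples of $x^k$.
This proves the first of the congruences
\[
  g\equiv u-u\int v\,(u'-au),
  \qquad
  h\equiv v-v\int u\,(v'+av)
  \pmod{x^{2k}} .
\]
The second is the first with $(g,u,a)$ and $(h,v,-a)$ exchanged.

We evaluate both formulas modulo $x^{\min\{2k,t\}}$.
This uses only known coefficients of $a$, and the six multiplications take
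$\rmO(k\log k)$ time by Lemma~\ref{lem:fft}.
Repeating for $k=1,2,4,\dots$ while $k<t$ takes $\rmO(t\log t)$ time in total.
\qed
\end{proof}

\section{Computing the Banzhaf index}\label{sec:Bz}

This section proves the first bound.

\begin{theorem}[Kakimura and Terai~\cite{KT}]\label{thm:Bz}
With unit-cost arithmetic, the Banzhaf indices of all $n$ players of a weighted
majority game with non-negative integer weights and quota $q$ can be computed in
$\rmO(n+q\log q)$ time.
\end{theorem}

By~\eqref{eq:indices}, we need the values $P_w(1)$.
We compute $P_w(z)$ for an arbitrary number $z\in\CC$, since the argument is the
same.
Fix $z$ and define
\[
  g=\frac{1}{1-x}\prod_{p\in N}(1+zx^{w_p}),
  \qquad
  d_w=\frac{1}{1+zx^w}=\sum_{j\ge0}(-z)^jx^{jw}\quad(w\in W).
\]

\begin{lemma}\label{lem:identities}
The following identities hold:
\begin{align}
  \frac{g'}{g}&=\frac1{1-x}+\sum_{w\in W}n_w\,w\,z\,x^{w-1}d_w,
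     \label{eq:logder}\\
  P_w(z)&=[x^{q-1}]\,(1-x^w)\,d_w\,g \qquad\text{for every }w\in W.
     \label{eq:extract}
\end{align}
\end{lemma}

\begin{proof}
Identity~\eqref{eq:logder} is the product rule.
For~\eqref{eq:extract}, let $p$ be a player of weight $w$.
Since $d_w$ cancels the factor of $p$ in $g$,
\[
  (1-x^w)\,d_w\,g
  =(1+x+\dots+x^{w-1})\sum_{S\subseteq N\setminus\{p\}}z^{|S|}x^{w(S)} .
\]
A coalition $S$ contributes $z^{|S|}$ to the coefficient of $x^{q-1}$ if
$q-w\le w(S)\le q-1$, that is, if it is a swing for $p$.
Otherwise it contributes nothing.
\qed
\end{proof}

These identities give the following routine.

\begin{description}
  \item[Step 1.] Compute $g'/g\bmod x^q$ from~\eqref{eq:logder}.
  \item[Step 2.] Recover $g\bmod x^q$ by Lemma~\ref{lem:recover}.
  \item[Step 3.] For each $w\in W$, compute the single
    coefficient~\eqref{eq:extract}.
\end{description}

\begin{lemma}\label{lem:evaluate}
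Given the numbers $n_w$ and any $z\in\CC$, the routine computes $P_w(z)$ for all
$w\in W$ in $\rmO(q\log q)$ time.
\end{lemma}

\begin{proof}
As $g$ has constant term $1$, Lemma~\ref{lem:recover} applies, and Step~2 takes
$\rmO(q\log q)$ time.
Each of the series $x^{w-1}d_w$ and $(1-x^w)d_w$ has at most
$\lceil q/w\rceil\le 2q/w$ non-zero terms of degree less than $q$, and these can
be listed in $\rmO(q/w)$ time.
Step~1 starts from the $q$ coefficients of $1/(1-x)\bmod x^q$, all equal to $1$,
and makes one update for each term of the first series.
Step~3 multiplies each term of the second series by one coefficient of $g$ and
adds the results.
Thus these two steps take $\rmO\bigl(q+\sum_{w=1}^{q}q/w\bigr)=\rmO(q\log q)$
time.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:Bz}]
Apply Lemma~\ref{lem:evaluate} with $z=1$, and output $P_{w_p}(1)/2^n$ for each
player $p$.
The work outside the routine takes $\rmO(n+q)$ time.
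\qed
\end{proof}

\section{Computing the Shapley--Shubik index}\label{sec:SS}

The second bound needs no further work with power series.

\begin{theorem}[Kakimura and Terai~\cite{KT}]\label{thm:SS}
With unit-cost arithmetic, the Shapley--Shubik indices of all $n$ players of a
weighted majority game with non-negative integer weights and quota $q$ can be
computed in $\rmO(n+\tilde nq\log q)$ time, where $\tilde n=\min\{n,q\}$.
\end{theorem}

Let $m$ be the power of two with $\tilde n\le m<2\tilde n$, and let $\omega$ be a
primitive $m$-th root of unity.
The algorithm is as follows.

\begin{description}
  \item[Step 1.] Apply Lemma~\ref{lem:evaluate} with
    $z=1,\omega,\dots,\omega^{m-1}$.
  \item[Step 2.] For each $w\in W$, recover the coefficients of $P_w$ from these
    $m$ values by Lemma~\ref{lem:fft}.
  \item[Step 3.] For each $w\in W$, compute
    $\sum_{k<\tilde n}\beta_k\,[y^k]P_w$ and assign it to the players of
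    weight $w$.
\end{description}

\begin{proof}[of Theorem~\ref{thm:SS}]
Step~2 is valid because $\deg P_w<\tilde n\le m$, and the output is correct
by~\eqref{eq:indices}.
Once the numbers $n_w$ are tabulated, Step~1 takes $\rmO(mq\log q)$ time.
Since $|W|\le q$, Step~2 takes $\rmO(qm\log m)$ time.
Step~3 takes $\rmO(n+q\tilde n)$ time, using $\beta_0=1/n$ and
$\beta_k=\beta_{k-1}\,k/(n-k)$ for $1\le k<\tilde n$.
As $m<2\tilde n\le 2q$, the total is $\rmO(n+\tilde nq\log q)$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived both bounds of~\cite{KT} from one evaluation routine, using only the
FFT as a black box.
We end with two remarks, on which the proofs above do not depend.

First, the simpler algorithm also saves memory.
Fourier inversion turns~\eqref{eq:indices} into
\[
  \SSS_p=\sum_{j=0}^{m-1}\lambda_j\,P_{w_p}(\omega^j),
  \qquad
  \lambda_j=\frac1m\sum_{k=0}^{\tilde n-1}\beta_k\,\omega^{-jk}.
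\]
One inverse FFT gives all the $\lambda_j$, and the sums can be accumulated one
value of $j$ at a time.
So the time bound of Theorem~\ref{thm:SS} is attained while storing only
$\rmO(n+q)$ numbers.
The algorithm of~\cite{KT} stores a table of $\tilde nq$ coefficients.

Second, as in~\cite{KT}, our bounds count arithmetic operations and not bit
operations.
Evaluation at roots of unity does not, however, depend on unlimited precision.
Let $L$ be the least power of two with $L\ge 2q$.
Suppose that we are given a prime $\alpha>2^n$ with $\alpha\equiv1\pmod L$ and an
element of order $L$ in $\mathbb{F}_\alpha$; these depend only on $n$ and $q$, and
we do not count the time to find them.
The computation of $P_w(1)$ and $[y^k]P_w$ uses only roots of unity of order
dividing $L$, and divides only by powers of two and by positive integers less
than $q$.
It therefore runs unchanged over $\mathbb{F}_\alpha$, with all series truncated
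modulo $x^q$.
These quantities are integers between $0$ and $2^{n-1}$, so their residues
determine them exactly.

\end{document}
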